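# Which closed-form activation functions can replace ReLU at constant cost

Claude

*Autonomous unpublished manuscript*

## Introduction

Many approximation theorems are proved for Rectified Linear Unit (ReLU)-networks, and one would like to use them for another activation function σ without proving them again. As observed in [Rossmannek, 2024], this costs only a constant factor in size once ReLU is a limit of σ-networks of one fixed architecture. That note verifies the condition for non-constant locally Lipschitz σ that are bounded and monotone or asymptotically a positive multiple of ReLU. The second case goes back to [Mhaskar and Micchelli, 1992]. Further classes, including activations with a kink in some derivative, are treated in [Zhang et al., 2024]. All of these conditions are sufficient but not necessary. On the other hand, being non-polynomial, which characterizes universal approximation [Leshno et al., 1993], is not enough: rational activations are counterexamples [Boullé et al., 2020].

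In this note, I give a condition that is necessary and sufficient for every continuous activation function of *closed form*. This means a finite formula in arithmetic operations, algebraic functions, case distinctions, exp, log, arctan, and sines of bounded arguments. Oscillating activations and the error function lie outside this class. Weights are unrestricted throughout.

The only obstruction turns out to be a symmetry between the left and right expansions of σ at its singular points and at infinity, which I call a *parity*. If σ has no parity, then ReLU-networks can be replaced by σ-networks at a constant factor in size. If it has one, as the analytic and increasing function $x\log(1+x^2)$ does, then this fails even in $L^p$. I also bound the price of failure. Every non-polynomial activation in the class approximates ReLU on $[-1,1]$ to accuracy ε with $\mathcal{O}(\log\log(1/\varepsilon))$ neurons. For non-affine semialgebraic activations, the optimal number is of order $1$, $\log\log(1/\varepsilon)$, or $\log(1/\varepsilon)$, and nothing in between occurs.

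Each direction has its own difficulty. To exclude networks of every fixed depth with arbitrarily degenerating weights, I turn a parity into a field automorphism that commutes with σ. For the converse, the term that breaks the symmetry may be preceded by infinitely many symmetric terms, which a finite network cannot subtract one by one. A rigidity lemma shows that a closed formula cannot hide a term in this way. It builds on the differential algebra of [Ax, 1971], [Rosenlicht, 1976], and [Rosenlicht and Singer, 1977]. Obtaining powers and exponentials as scaling limits is in the spirit of [Miller, 1994]. The $\log\log$ bounds extend those of [Boullé et al., 2020] for rational networks.

## Result

A σ-network with architecture $\mathcal{A}=(a_0,\dots,a_D)$ is a map $A_D\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with affine $A_n\colon\mathbb{R}^{a_{n-1}}\to\mathbb{R}^{a_n}$ and σ acting on each coordinate. We write $\mathcal{N}_\sigma(\mathcal{A})$ for the set of these maps.

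**Assumption 1.** The function $\sigma\colon\mathbb{R}\to\mathbb{R}$ is continuous and is a finite composition of semialgebraic functions of one or several variables, exp, log, arctan, and restrictions of the sine to bounded intervals.

Such a function is definable in the o-minimal structure $\mathbb{R}_{\mathrm{an,exp}}$ and is analytic off a finite set [van den Dries and Miller, 1994]. We record the two sides of a function $f$ at a point $a\in\mathbb{R}\cup\{\infty\}$ by the germs, as $X\to+\infty$, of
$$f_a^\pm(X)=f(a\pm 1/X)\quad(a\in\mathbb{R}),\qquad f_\infty^\pm(X)=f(\pm X).$$
Each germ $\sigma_a^\pm$ has a unique *transseries* expansion $\sum_\mu c_\mu\mu$, which determines it. This is a possibly transfinite sum of decreasing monomials such as $X^{\sqrt2}$, $e^{\sqrt{\log X}}$, $X^{-1}\log X$, or $e^{-X}$. The *order* of a non-zero germ or monomial $g$ is
$$\operatorname{ord}g=\lim_{X\to\infty}\frac{\log|g(X)|}{\log X}\in[-\infty,\infty].$$

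**Definition 2.** A *parity* for σ is a ring homomorphism $\kappa\colon\Lambda\to\mathbb{Z}/2\mathbb{Z}$, defined on a subring $\Lambda\subseteq\mathbb{R}$ containing $1$ and satisfying $\kappa(1)=1$, with the following property. For every $a\in\mathbb{R}\cup\{\infty\}$, all monomials occurring in $\sigma_a^+=\sum_\mu c_\mu\mu$ have their order in Λ, and
$$\sigma_a^-=\sum_\mu(-1)^{\kappa(\operatorname{ord}\mu)}c_\mu\mu .$$

This holds automatically where σ is analytic, so only finitely many points need to be inspected.

The sigmoid, tanh, softplus, ELU, SiLU, Mish, and the Gaussian have no parity, because monomials of infinite order occur. Neither do arctan, softsign, and arsinh, in which a term of order zero changes sign. Rational functions, $\sqrt[3]{x}$, $\log(1+x^2)$, $x\log(1+x^2)$, and $\arctan(x^2)$ have a parity. So does $\exp(1/\log(2+x^2))$, but adding $(1+x^2)^{-1/2}$ destroys it, through a term $X^{-1}$ that comes after infinitely many others.

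**Proposition 3.** *Let σ satisfy Assumption 1.*

*(i) If σ has no parity, then there is an architecture $\mathcal{A}$ such that ReLU lies in the closure of $\mathcal{N}_\sigma(\mathcal{A})$ for uniform convergence on compact sets.*

*(ii) If σ has a parity, then there is no architecture $\mathcal{A}$ such that ReLU lies in the closure of $\mathcal{N}_\sigma(\mathcal{A})$ for convergence in measure on $[-1,1]$.*

In case (i), we can substitute a copy of $\mathcal{A}$ for each hidden neuron of a ReLU-network. In case (ii), already the target $f=\mathrm{ReLU}$ requires σ-networks of unbounded size, since only finitely many scalar architectures have a given size. This yields the main result.

**Theorem 4.** *Let σ satisfy Assumption 1. Then σ has no parity if and only if there is a constant $C$ with the following property. Whenever a ReLU-network ϕ approximates some $f\in C(\mathbb{R}^d,\mathbb{R}^n)$ on a compact set $K$ with uniform error less than ε, so does a σ-network with at most $C$ times as many hidden layers and hidden neurons as ϕ. The same equivalence holds for the error in $L^p(K)$, $1\le p<\infty$.*

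Let $N_\sigma(\varepsilon)$ be the least number of hidden neurons of a σ-network that approximates ReLU on $[-1,1]$ with uniform error at most ε.

**Theorem 5.** *Let σ be continuous, and let $\varepsilon\to0$.*

*(i) If σ is not a polynomial and is definable in an o-minimal expansion of the real field (for instance, if it satisfies Assumption 1), then $N_\sigma(\varepsilon)=\mathcal{O}(\log\log(1/\varepsilon))$.*

*(ii) If σ is semialgebraic and not affine, then*
$$N_\sigma(\varepsilon)=\begin{cases}\Theta(1)&\text{if σ has no parity,}\\ \Theta(\log\log(1/\varepsilon))&\text{if σ has a parity and is not a polynomial,}\\ \Theta(\log(1/\varepsilon))&\text{if σ is a polynomial.}\end{cases}$$

**Remark 6.** Consider a ReLU-network with $N$ neurons in total, whose parameters and inputs are bounded by $M\ge2$. Its signals, and the amplification of errors in it, are bounded by $(MN)^{\mathcal{O}(N)}$. For σ as in Theorem 5(i), it can therefore be matched to accuracy $\varepsilon<1/2$ with $\mathcal{O}(N(\log N+\log\log(M/\varepsilon)))$ neurons. All constants depend on σ. If σ has a parity but is not semialgebraic, we show that $N_\sigma$ is unbounded without determining its exact growth.

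The proofs use the following notion. We say that σ *emulates* a continuous function $f$ on an open set $U$ if σ-networks of one fixed architecture approximate $f$ arbitrarily well on every compact subset of $U$. Compositions of emulated functions are emulated. So are locally uniform limits of functions emulated with a common architecture, such as affine rescalings of one emulated function.

If σ is $C^2$ and not affine on some interval, then first and second difference quotients show that it emulates $x$ and $x^2$. The identity lets us equalize depths. Hence the emulated functions on $U$ then form an algebra, which contains the polynomials and the derivatives of its $C^1$ members.

Recall that a function of one variable definable in an o-minimal structure is piecewise $C^k$ for each $k$, has piecewise constant sign, and has one-sided limits in $[-\infty,\infty]$; see [van den Dries, 1998]. We write $\partial=X\,\frac{d}{dX}$. By l'Hôpital's rule, $\partial g/g\to\operatorname{ord}g$ for every non-zero definable germ $g$. The first lemma produces a parity for leading terms.

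**Lemma 7.** *Let σ be continuous, definable in an o-minimal expansion of the real field, and not a polynomial. Suppose σ does not emulate ReLU.*

*(i) σ emulates products, and it emulates $x^\beta$ on $(0,\infty)$ for some $\beta\in[-1,0)$.*

*(ii) There are a subring $\Lambda\subseteq\mathbb{R}$ and a unital homomorphism $\kappa\colon\Lambda\to\mathbb{Z}/2\mathbb{Z}$ with the following property. If $f$ is definable and emulated on a punctured neighborhood of $a\in\mathbb{R}\cup\{\infty\}$, then either $f_a^+=f_a^-=0$, or both germs are non-zero, $\operatorname{ord}f_a^+\in\Lambda$, and $f_a^-/f_a^+\to(-1)^{\kappa(\operatorname{ord}f_a^+)}$.*

*Proof.* If σ were piecewise affine, we would obtain ReLU by magnifying a corner and subtracting a linear function. Thus σ is $C^2$ and not affine on some interval, and products are emulated.

By translation, it suffices to consider $a\in\{0,\infty\}$. Let $\lambda\to a$ through positive values. Let $f$ be definable, emulated, and non-zero on the positive side of $a$, and put $\gamma=\lim\lambda f'(\lambda)/f(\lambda)=\pm\operatorname{ord}f_a^+$.

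Suppose γ is infinite. Then $w=f/f'$ satisfies $w(\lambda)/\lambda\to0$, hence $w'(\lambda)\to0$. Therefore
$$\frac{f(\lambda+w(\lambda)x)}{f(\lambda)}=\exp\int_0^x\frac{w(\lambda)\,ds}{w(\lambda+w(\lambda)s)}\to e^x$$
locally uniformly, so exp is emulated. But $x\exp(-e^{-cx})\to\mathrm{ReLU}(x)$ as $c\to\infty$, a contradiction. So γ is finite, and
$$f(\lambda x)/f(\lambda)\to x^\gamma\quad\text{locally uniformly on }(0,\infty).\tag{1}$$

Next, we find an emulated function ψ on $\mathbb{R}$ with $\psi(0)=1$ and $\psi(\pm\infty)=0$. If σ agrees with a polynomial $P$ near $+\infty$, take a multiple of $(\sigma-P)(b+x^2)$, where $\sigma(b)\ne P(b)$. Otherwise, all derivatives of σ have non-zero germs of finite order at $+\infty$, and each differentiation lowers the order by at least one. By (1), some negative power of $x$ is emulated. Multiplying by an integer power gives $x^\beta$ with $\beta\in[-1,0)$, and we take $\psi(x)=(1+x^2)^\beta$.

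We claim that if the function $h$ given by $c_\pm|x|^\gamma$ for $\pm x>0$ is emulated, then $|c_+|=|c_-|$. If not, $g(x)=c_+h(-x)-c_-h(x)$ vanishes for $x>0$ and has no zero for $x<0$. Given $0<\delta<R$, choose $c$ large and then a network $\tilde g$ very close to $g$ on $\{\delta\le|x|\le R\}$. On this set, $x\psi(c\tilde g(x))$ is as close to ReLU as we like. On $[-\delta,\delta]$, its error is at most $\delta(1+\sup|\psi|)$. So ReLU is emulated, and this contradiction proves the claim.

Let $S$ be the set of all $(\gamma,e)\in\mathbb{R}\times\mathbb{Z}/2\mathbb{Z}$ for which $\operatorname{sign}(x)^e|x|^\gamma$ is emulated on $\mathbb{R}\setminus\{0\}$. It contains $(0,0)$ and $(1,1)$. Multiplying two such functions adds the pairs, and composing them multiplies the pairs. Hence $S-S$ is a subring of $\mathbb{R}\times\mathbb{Z}/2\mathbb{Z}$. If it contained $(0,1)$, then $S$ would contain both $(\gamma,0)$ and $(\gamma,1)$ for some γ, and the sum of these two functions would violate the claim. Thus $S-S$ is the graph of a unital homomorphism $\kappa\colon\Lambda\to\mathbb{Z}/2\mathbb{Z}$.

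Let $f$ be as in (ii), with germs not both zero. After a reflection, $|f_a^-|\le|f_a^+|$ eventually, so $c=\lim f_a^-/f_a^+$ is finite. By (1), $f(\lambda x)/f(\lambda)$ tends to $|x|^\gamma$ for $x>0$ and to $c|x|^\gamma$ for $x<0$. The claim gives $c=(-1)^e$ with $(\gamma,e)\in S$, which proves (ii).

Finally, σ cannot agree with a polynomial $P$ near $+\infty$, since $\sigma-P$ would violate (ii) at the supremum of its support. This completes the proof of (i). ∎

To go beyond leading terms, we use the ordered field $\mathbb{T}$ of logarithmic-exponential series in $X$. In $\mathbb{T}$ and $\mathbb{T}[i]$, we write $f\prec g$ if $f/g$ is infinitesimal, and $f\sim g$ if $f-g\prec g$. The order of a series is that of its leading monomial. Let $\exp_k$ and $\log_k=\exp_{-k}$ denote iterates. We need the following facts from [van den Dries et al., 1997] and [van den Dries et al., 2001].

**(T1)** The field $\mathbb{T}$ is a directed union of Hahn fields over $\mathbb{R}$, so the coefficients of a series may be changed at will. The logarithm of a monomial involves only infinite monomials. Moreover, $\mathbb{T}$ is an elementary extension of $\mathbb{R}_{\mathrm{an,exp}}$, in which analytic functions act near real points by their Taylor series. Its derivation acts termwise, has constant field $\mathbb{R}$, and obeys l'Hôpital's rule.

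**(T2)** The field $\mathcal{H}$ of germs at $+\infty$ definable in $\mathbb{R}_{\mathrm{an,exp}}$ is a differential subfield of $\mathbb{T}$ via $g\mapsto g(X)$. It is closed under truncation and thus contains the monomials of its elements. If $g=\sum c_\mu\mu\in\mathcal{H}$ and $f\in\mathbb{T}$ is positive infinite, then $g(f)=\sum c_\mu\mu(f)$.

**(T3)** We have $\mathbb{T}=\bigcup_{k\in\mathbb{Z}}\mathbb{T}_k$, where $\mathbb{T}_k\subseteq\mathbb{T}_{k-1}$ is the field of logarithm-free series in $\exp_kX$. Each monomial of $\mathbb{T}_k$ has a finite height and equals $(\exp_kX)^re^A$, where $r\in\mathbb{R}$ and $A$ involves only infinite monomials of $\mathbb{T}_k$ of lower height. Every positive infinite $f\in\mathbb{T}_k$ exceeds a positive power of $\exp_kX$. For such $f$ and $\ell\ge0$, we have $g(f)\in\mathbb{T}_{k-\ell}$ for all $g\in\mathcal{H}\cap\mathbb{T}_{-\ell}$. Also, $\mathbb{T}_{-\ell}$ is closed under ∂.

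By (T3), if $\ell\ge1$, a monomial $\mu\in\mathbb{T}_{-\ell}$ of finite order α has the form
$$\mu=X^\alpha e^B,\qquad B=r\log_{\ell+1}X+\sum_b c_b\,b,\tag{2}$$
where the $b\in\mathbb{T}_{-\ell}$ are monomials of lower height with $1\prec b\prec\log X$. In particular, they have order zero. By induction on the height, all monomials of $\partial\mu=\mu(\alpha+\partial B)$ have order α.

Let $\mathcal{E}\subseteq\mathcal{H}$ be the differential field of germs of compositions as in Assumption 1. The next lemma is the rigidity statement announced in the introduction.

**Lemma 8.** *Let $\mathbb{R}(X)\subseteq\mathcal{K}\subseteq\mathcal{E}$ be a field that is closed under ∂ and whose non-zero elements have finite order. Let $j\colon\mathcal{K}\to\mathbb{T}[i]$ be a field embedding that fixes $\mathbb{R}(X)$, commutes with ∂, and satisfies $jf\sim f$ for all $f\neq0$. If $\mathcal{K}$ contains an unbounded element of order zero, suppose in addition that $\log|f|\in\mathcal{K}$ and $j(\log|f|)-\log|f|\prec1$ for all non-zero $f\in\mathcal{K}$. Then $j$ is the identity.*

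*Proof.* *Step 1: algebraic extensions.* We work in the algebraically closed field $\mathbb{T}[i]$, valued by leading monomials, and use standard valuation theory [Engler and Prestel, 2005]. We claim that $j$ extends to the algebraic closure $\overline{\mathcal{K}}$ with $jf\sim f$ preserved.

The $\mathbb{C}$-linear extension to $\mathcal{K}[i]$ has this property. Take a maximal further extension with this property, to a field $L\subseteq\overline{\mathcal{K}}$. The map $j$ extends as an embedding of valued fields to the henselization of $L$, each non-zero element of which is asymptotic to an element of $L$. So $L$ is henselian.

Suppose the value of some $g\in L^\times$ is not divisible by a prime $p$ in the value group of $L$. Adjoin $y=g^{1/p}$ and put $jy=y\,(jg/g)^{1/p}$, with the root chosen close to $1$. The non-zero terms of any sum $\sum_{n<p}a_ny^n$ with $a_n\in L$ have distinct values, so $jf\sim f$ persists, against maximality. Thus $L$ is henselian with divisible value group and residue field $\mathbb{C}$, hence algebraically closed. This proves the claim. The extension commutes with ∂, because derivations extend uniquely to algebraic extensions.

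Moreover, if $j$ fixes a subfield of $\overline{\mathcal{K}}$ pointwise, then it fixes every $f$ algebraic over that subfield. Indeed, $j^nf=f$ for some $n\geq 1$. If $g=jf-f$ were non-zero, we would get $0=\sum_{m<n}j^mg\sim ng$.

*Step 2: a tower.* The substance of this step is classical; compare [Rosenlicht and Singer, 1977]. Any given element of $\mathcal{K}$ lies in the top field of a tower $\overline{\mathbb{C}(X)}=E_0\subsetneq\dots\subsetneq E_n\subseteq\mathbb{T}[i]$, where
$$E_m=\overline{E_{m-1}(\theta_m,u_m)},\qquad\partial\theta_m/\theta_m=\partial u_m,$$
and one of $\theta_m,u_m$ lies in $E_{m-1}$. For $\sin g$, use $\theta=\cos g+i\sin g$ and $u=ig$. For $\arctan g$, use $\theta=(1+ig)/(1-ig)$ and $u=2i\arctan g$.

Put $\mathcal{K}_m=\overline{\mathcal{K}}\cap E_m$. We show that if $\mathcal{K}_m\ne\mathcal{K}_{m-1}$, then $\mathcal{K}_m=\overline{\mathcal{K}_{m-1}(y)}$ for some $y$ such that
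$$\partial y/y\in\mathcal{K}_{m-1}\qquad\text{or}\qquad\partial y=\sum_lc_l\,\partial\Theta_l/\Theta_l\quad\text{with }c_l\in\mathbb{C},\ \Theta_l\in\mathcal{K}_{m-1}^\times.\tag{3}$$

The forms $\eta_s=d\theta_s/\theta_s-du_s$, $s\le m$, are a basis of the space of Kähler differentials $\Omega_{E_m/E_0}$. They are annihilated by the Lie derivative $f\,dg\mapsto\partial f\,dg+f\,d(\partial g)$. The subspace $V$ spanned by $d\mathcal{K}_m$ is stable under this operator. Hence the reduced echelon basis of $V$ with respect to $\eta_m,\dots,\eta_1$ has constant coefficients. At most one of its members involves $\eta_m$.

Let $\omega=\sum_sa_s\eta_s$ be a member of this basis. Write $a_s=\sum_ln_{sl}c_l$ with integers $n_{sl}$ and $\mathbb{Q}$-linearly independent $c_l\in\mathbb{C}$. With $\Theta_l=\prod_s\theta_s^{n_{sl}}$ and $v=\sum_sa_su_s$, we have
$$\omega=\sum_lc_l\,d\Theta_l/\Theta_l-dv,\qquad\partial v=\sum_lc_l\,\partial\Theta_l/\Theta_l .$$
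The form ω vanishes in $\Omega_{E_m/\mathcal{K}_m}$. By [Rosenlicht, 1976, Proposition 4], a form of this shape with $\mathbb{Q}$-independent $c_l$ in the base field vanishes only if $v$ and all $\Theta_l$ are algebraic over the base field. Thus $v,\Theta_l\in\mathcal{K}_m$. If $a_m=0$, they even lie in $\mathcal{K}_{m-1}$.

Now $\dim V$ is the transcendence degree of $\mathcal{K}_m$ over $E_0$, and $\mathcal{K}_{m-1}\neq\mathcal{K}_m$ is algebraically closed. It follows that one basis member has $a_m\ne0$ and that $\mathcal{K}_m$ has transcendence degree one over $\mathcal{K}_{m-1}$. Consider this member. If $\theta_m\in E_{m-1}$, then $y=v\notin E_{m-1}$ satisfies the second alternative in (3). Otherwise $u_m\in E_{m-1}$, so $v\in\mathcal{K}_{m-1}$. Say $n_{m1}\ne0$, and put $y=\Theta_1\notin E_{m-1}$. Then $\Theta_l^{n_{m1}}y^{-n_{ml}}\in\mathcal{K}_{m-1}$ for all $l$. Hence $n_{m1}\partial v-a_m\,\partial y/y\in\mathcal{K}_{m-1}$, which gives the first alternative.

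*Step 3: climbing the tower.* By Step 1, $j$ fixes $\mathcal{K}_0=E_0$. Suppose it fixes $\mathcal{K}_{m-1}$. By Step 1 again, it suffices to show $jy=y$. In the first case of (3), $jy/y$ is a constant asymptotic to $1$, so $jy=y$.

In the second case, $jy-y$ is constant, and we show that it is infinitesimal. Note that $jg-g\prec1$ for every bounded $g\in\overline{\mathcal{K}}$. Choose an integer $p\geq1$ and $f_l\in\mathcal{K}$ with the same leading monomial as $\Theta_l^p$. Integrating (3) shows that $y-z$ is bounded, where
$$z=p^{-1}\sum_lc_l\log|f_l|=\mathcal{O}(\log X).$$
If $y$ is bounded, we are done. Otherwise, $y$ is unbounded of order zero, and so is an element of $\mathcal{K}$ that has the leading monomial of a power of $y$. The additional hypothesis then gives $z\in\mathcal{K}[i]$ and $jz-z\prec1$. Since $y-z$ is bounded, $jy-y\prec1$. ∎

*Proof of Proposition 3(i).* Suppose σ does not emulate ReLU. We must find a parity. Polynomials have one, so we may assume that Lemma 7 applies, in the structure $\mathbb{R}_{\mathrm{an,exp}}$. We show that its homomorphism κ is a parity.

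Fix $a$, which we may translate to lie in $\{0,\infty\}$. Consider the functions $f$ that are emulated on some punctured neighborhood of $a$ and satisfy $f_a^\pm\in\mathcal{E}$. They form an algebra $\mathcal{R}$ that contains $x$ and σ and is closed under $f\mapsto xf'$ and under reflection. Let $\mathcal{K}$ be the fraction field of $\{f_a^+:f\in\mathcal{R}\}$. By Lemma 7(ii), the assignment $f_a^+\mapsto f_a^-$ is well defined and extends to an automorphism ι of $\mathcal{K}$. It commutes with ∂, maps $X$ to $-X$, and satisfies
$$\operatorname{ord}g\in\Lambda,\qquad\iota g\sim(-1)^{\kappa(\operatorname{ord}g)}g\qquad\text{for all }g\in\mathcal{K}^\times.\tag{4}$$

We first prepare the additional hypothesis of Lemma 8. Suppose $\mathcal{K}$ contains an unbounded element of order zero. Its numerator or its denominator comes from some $f\in\mathcal{R}$ with $f(\lambda)=\lambda^\gamma s(\lambda)$, where $s$ has order zero and $|s(\lambda)|$ tends to $0$ or $\infty$ as $\lambda\to a$. Then $\lambda s'(\lambda)$ also has order zero: it is $o(|s|)$, and if it decayed like a power, so would $s$. Consequently,
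$$\frac{f(\lambda x)-f(\lambda)x^\gamma}{\lambda^{\gamma+1}s'(\lambda)}=x^\gamma\int_1^x\frac{s'(\lambda t)}{s'(\lambda)}\,dt\to x^\gamma\log x$$
locally uniformly on $(0,\infty)$. Together with (1), this shows that $x^\gamma$ and $x^\gamma\log x$ are emulated. Composing both with $h^2$, for $h\in\mathcal{R}$ with non-zero germs, exhibits $\log|h|$ as a quotient of members of $\mathcal{R}$. In this case, therefore,
$$\log|g|\in\mathcal{K}\quad\text{and}\quad\iota\log|g|=\log|\iota g|\qquad\text{for all }g\in\mathcal{K}^\times.\tag{5}$$

We now apply Lemma 8 twice. First, let $j$ delete all monomials of order $-\infty$. This is a ring homomorphism on the series of order less than $+\infty$. It commutes with ∂, by the observation after (2) and l'Hôpital's rule. Using (4) and (5), we see that the lemma applies. Hence the elements of $\mathcal{K}$ involve only monomials of finite order.

Second, let χ be any homomorphism from $(\mathbb{R},+)$ to the unit circle that extends $(-1)^\kappa$. Such extensions exist because the circle is a divisible group. The map
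$$\tau_\chi\Big(\sum c_\mu\mu\Big)=\sum\chi(\operatorname{ord}\mu)\,c_\mu\mu$$
is an automorphism of the field of complex series whose monomials have finite order, and it commutes with ∂. By (4), the embedding $j=\tau_\chi^{-1}\iota$ fixes $\mathbb{R}(X)$ and satisfies $jg\sim g$. When (5) holds, $\iota\log|g|-\log|g|\prec1$, and the non-infinitesimal monomials of $\log|g|$ have order zero. So $j\log|g|-\log|g|\prec1$. Lemma 8 now gives $\iota=\tau_\chi$ on $\mathcal{K}$. In particular,
$$\sigma_a^-=\tau_\chi\sigma_a^+\quad\text{for every such }\chi .$$
If $\alpha\notin\Lambda$, then two choices of χ differ at α, because the characters of the discrete group $\mathbb{R}/\Lambda$ separate points. Hence all monomials of $\sigma_a^+$ have their order in Λ, and the last display is the identity required in Definition 2. ∎

*Proof of Proposition 3(ii).* Let $\kappa\colon\Lambda\to\mathbb{Z}/2\mathbb{Z}$ be a parity. We construct an automorphism that commutes with σ, fixes the weights of a degenerating network, and changes the sign of its input.

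Fix $\ell\ge1$ such that all $\sigma_a^\pm$ lie in $\mathbb{T}_{-\ell}$. For $k\ge1$, let $F_k\subseteq\mathbb{T}$ be the field of series whose monomials have the form $mu$, where $m$ is a monomial of $\mathbb{T}_k$ and $u$ is a monomial with $\operatorname{ord}u\in\Lambda$. This factorization is unique, since $m$ has infinite order unless $m=1$. Thus
$$\tau\Big(\sum c_{mu}\,mu\Big)=\sum(-1)^{\kappa(\operatorname{ord}u)}c_{mu}\,mu$$
defines an automorphism of $F_1\supseteq F_2\supseteq\cdots$. It fixes $\mathbb{T}_1$, maps $X$ to $-X$, and preserves leading monomials. It commutes with infinite sums, and hence with power series in infinitesimals. We claim that
$$\sigma(v)\in F_{k-\ell-1}\quad\text{and}\quad\tau(\sigma(v))=\sigma(\tau v)\qquad\text{for }v\in F_k,\ k\ge\ell+3.\tag{6}$$

*Step 1: powers and logarithms.* Write a positive $f\in F_k$, $k\geq2$, as $c\,mu(1+\epsilon)$ with $c>0$ and $\epsilon\prec1$. Then $\tau f=sf^*$, where $s=(-1)^{\kappa(\operatorname{ord}u)}$ and $f^*=c\,mu(1+\tau\epsilon)>0$. For $\alpha\in\Lambda$, the binomial series and the multiplicativity of κ give
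$$f^\alpha\in F_k,\qquad\tau(f^\alpha)=s^{\kappa(\alpha)}(f^*)^\alpha.$$
Moreover, $\log m\in\mathbb{T}_{k-1}$, and the monomials of $\log u$ have order zero. Hence $\log f\in F_{k-1}$ and $\tau\log f=\log f^*$.

*Step 2: monomials.* Let $f$ be positive infinite as well, and let $k\ge\ell+3$. We show that every monomial $\mu\in\mathcal{H}\cap\mathbb{T}_{-\ell}$ of order $\alpha\in\Lambda$ satisfies
$$\mu(f)\in F_{k-\ell-1},\qquad\tau(\mu(f))=s^{\kappa(\alpha)}\mu(f^*).\tag{7}$$
Write $\mu=X^\alpha e^B$ as in (2). By (T2), $B$ and its monomials lie in $\mathcal{H}$. Induction on the height and Step 1 give $B(f)\in F_{k-\ell-1}$ and $\tau(B(f))=B(f^*)$.

Let ν be the leading monomial of $e^{B(f)}$. If $m=1$, then $B(f)\prec\log f=\mathcal{O}(\log X)$, so ν has order zero. Suppose $m\ne1$, so that $m$ is infinite. Since $\partial B$ is an infinitesimal element of $\mathbb{T}_{-\ell}$, we have $|\partial B|\le1/\log_{\ell+1}X$. The mean value theorem, transferred to $\mathbb{T}$, yields
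$$|B(f)-B(m)|\le\frac{|\log(f/m)|}{\log_{\ell+1}\min(f,m)}\prec1,$$
because the numerator is $\mathcal{O}(\log X)$ and the denominator exceeds $X$. Thus ν is the leading monomial of $e^{B(m)}=\mu(m)m^{-\alpha}\in\mathbb{T}_{k-\ell}$.

In both cases, ν and $\log\nu$ lie in $F_{k-\ell-1}$ and are fixed by τ. The element $B(f)-\log\nu$ is bounded, so its exponential is given by a power series. It follows that $e^{B(f)}\in F_{k-\ell-1}$ and $\tau(e^{B(f)})=e^{B(f^*)}$. With Step 1, this proves (7).

*Step 3: the activation.* For real $v$, claim (6) is trivial. If $v$ is infinite, put $a=\infty$ and $g=v$. Otherwise, let $a$ be the real number infinitely close to $v$, and put $g=1/(v-a)$. Write $g=tf$ with $t=\pm1$ and $f$ positive infinite, so that $\tau g=tsf^*$. If $\sigma_a^+=\sum c_\mu\mu$, then Definition 2 and (T2) give
$$\sigma(v)=\sum t^{\kappa(\operatorname{ord}\mu)}c_\mu\,\mu(f),\qquad\sigma(\tau v)=\sum(ts)^{\kappa(\operatorname{ord}\mu)}c_\mu\,\mu(f^*).$$
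So (6) follows from (7).

*Step 4: networks.* Suppose ReLU is a limit in measure of networks $\phi_w$ of a fixed architecture with $L$ hidden layers and parameter vector $w$. For each real $Y>0$, there is then a $w$ such that
$$\{x\in[-1,1]:|\phi_w(x)-\mathrm{ReLU}(x)|>1/Y\}$$
contains no interval of length $1/Y$. By definable choice, we may take $w=w(Y)$ definable in $\mathbb{R}_{\mathrm{an,exp}}$. For large $Y$, the boundary of this set is given by finitely many definable functions of $Y$, each of which converges. So there are $c\in(0,1)$ and a positive definable $\delta(Y)\to0$ such that no boundary point satisfies $\delta(Y)\le|x|\le c$. For large $Y$, it follows that
$$|\phi_{w(Y)}(x)-\mathrm{ReLU}(x)|\le1/Y\quad\text{whenever }\delta(Y)\le|x|\le c.\tag{8}$$

This statement also holds in $\mathbb{T}$. Take $Y=\exp_kX$, with $k\geq1$ so large that $\delta(Y)$ and all entries of $w(Y)$ lie in $\mathbb{T}_{L(\ell+1)+2}$. Then τ fixes the parameters of $\phi=\phi_{w(Y)}$, and $\delta(Y)<1/X$. By (8), we have $\phi(1/X)\sim1/X$ and $\phi(-1/X)\prec1/X$. But applying (6) layer by layer gives
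$$\phi(-1/X)=\tau(\phi(1/X))\sim-1/X,$$
a contradiction. ∎

*Proof of Theorem 5.* *Upper bounds.* If $s$ is odd and maps $[0,1]$ into $[0,1]$ and $[\varepsilon,1]$ into $[1-\varepsilon,1]$, then $x(1+s(x))/2$ is within $\varepsilon/2$ of ReLU on $[-1,1]$. We build $s$ by composing maps that are emulated with a common architecture, carrying $x$ along.

The map $p(x)=x(3-x^2)/2$ is increasing on $[0,1]$. It satisfies $p(x)>x$ on $(0,1)$, $p(x)\ge11x/8$ on $[0,1/2]$, and $0\le1-p(x)\le\frac32(1-x)^2$ on $[0,1]$. Hence $\mathcal{O}(\log(1/\delta)+\log\log(1/\varepsilon))$ iterations map $[\delta,1]$ into $[1-\varepsilon,1]$. Taking $\delta=\varepsilon$ gives the upper bound for non-affine polynomials.

For (i), we may assume that σ does not emulate ReLU. By Lemma 7, it emulates $h(x)=x(1+x^2)^\beta$ for some $\beta\in[-1,0)$. For $\delta\in(0,1)$, we have $h\ge\delta^{1/2}/2$ on $[\delta^{1/2},\delta^{-1/2}]$ and $h\le\delta^{-\max(0,\beta+1/2)}$ on $[0,\delta^{-1/2}]$. So a multiple of the odd function $h(\delta^{-1/2}x)$ maps $[0,1]$ into itself and $[\delta,1]$ into $[\delta^\gamma/2,1]$, where $\gamma=\max(1/2,1+\beta)<1$. Starting from $\delta=\varepsilon$, we reach a δ bounded away from zero after $\mathcal{O}(\log\log(1/\varepsilon))$ such steps. We then finish with $p$.

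*Lower bounds.* The first case of (ii) is Proposition 3(i). If σ is a polynomial, a network with $N$ hidden neurons has degree at most $(\deg\sigma)^N$. Polynomials of degree $n$ have uniform distance at least $c/n$ from $|x|$ on $[-1,1]$ [Bernstein, 1914]. This settles the third case.

Now let σ be semialgebraic with a parity. Its expansions are convergent Puiseux series. If a reduced fraction lies in Λ, then its denominator is a unit of Λ and hence odd. So there is an odd integer $q$ such that, near each $a\in\mathbb{R}\cup\{\infty\}$,
$$\sigma(x)=G_a(t^{1/q}).\tag{9}$$
Here $t=x-a$, or $t=1/x$ if $a=\infty$, the root is the real one, and $G_a$ is a convergent Laurent series. Cover $\mathbb{R}\cup\{\infty\}$ by finitely many discs $\Delta_a$ of the Riemann sphere on which these representations converge away from the center and are valid at real points.

Choose a square-free polynomial $P(u,h)$, with no factor depending on $u$ alone, such that $P(u,\sigma(u))=0$ on $\mathbb{R}$. Let $A\subseteq\mathbb{C}$ be a finite set with at least two points that contains the finite centers of the discs, and outside which the curve $P=0$ is an unramified covering of the $u$-plane. Below, $C$ depends only on σ.

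Let ϕ have $N\ge1$ hidden neurons and error at most $\varepsilon<1/10$. Number its neurons so that $h_n=\sigma(u_n)$, with $u_n$ affine in $x,h_1,\dots,h_{n-1}$. The equations $P(u_l,h_l)=0$, $l\le n$, define a variety $W_n\subseteq\mathbb{C}^{1+n}$ with finite fibers over $x$. By Bézout's inequality, the degrees of its components sum to at most $(\deg P)^n$.

Consider the points at which a component of $W_{n-1}$ meets a set $\{u_n=a\}$, $a\in A$, that does not contain it. Include the analogous points for $W_N$ and the sets $\{\phi=2x\}$ and $\{\phi=3x\}$. There are at most $C^N$ such points. Hence, after enlarging $C$, their $x$-coordinates miss an annulus $r<|x|<R$ with
$$10\varepsilon\le r<R\le1,\qquad\log(R/r)\ge C^{-N}\log(1/(10\varepsilon)).\tag{10}$$

Put $x=e^\zeta$. We claim that all neurons extend holomorphically from real ζ to the strip $\log r<\operatorname{Re}\zeta<\log R$. Indeed, once $h_1,\dots,h_{n-1}$ are extended, the strip maps into one component of $W_{n-1}$. So $u_n$ is constant or omits $A$, and in the latter case $h_n$ extends by lifting. Likewise, $\phi/x$ omits $2$ and $3$, since it is close to $1$ for real ζ.

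Let $\zeta_0$ be the real midpoint of the strip, $x_0=e^{\zeta_0}$, and $\zeta_1=\zeta_0+i\pi q^N$. The segment from $\zeta_0$ to $\zeta_0+2\pi iq^N$ has hyperbolic length $\rho=2\pi^2q^N/\log(R/r)$. The hyperbolic metric of $\mathbb{C}\setminus A$ dominates a multiple of the spherical metric. By the Schwarz–Pick lemma, there is $\rho_0>0$, depending only on σ, such that for $\rho<\rho_0$ each non-constant $u_n$ maps this segment into some $\Delta_a\setminus\{a\}$.

Assume $\rho<\rho_0$. We show by induction that $h_n$ has period $2\pi iq^n$ and that its value at $\zeta_1$ is the value of that neuron at the real input $-x_0$. Since $q$ is odd, $e^{\zeta_1}=-x_0$. By the induction hypothesis, $u_n$ thus has period $2\pi iq^{n-1}$ and the correct value at $\zeta_1$. If $u_n$ is constant, we are done.

Otherwise, by periodicity, $u_n$ maps a thin vertical strip around $\zeta_0$ into $\Delta_a\setminus\{a\}$. On this strip, let $v$ be the holomorphic $q$-th root of $u_n-a$, or of $1/u_n$, that is real for real ζ. Then $v$ has period $2\pi iq^n$, and so does $h_n=G_a(v)$. Reflection and periodicity give $\overline{v(\zeta_1)}=v(\overline{\zeta_1})=v(\zeta_1)$. So $v(\zeta_1)$ is the real root, and (9) completes the induction.

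It follows that $\phi/x$ takes a value in $[0.9,1.1]$ at $\zeta_0$ and a value in $[-0.1,0.1]$ at $\zeta_1$. These intervals have positive hyperbolic distance in $\mathbb{C}\setminus\{2,3\}$. By the Schwarz–Pick lemma, ρ is at least this distance. Thus, whether or not $\rho<\rho_0$, the number ρ is bounded below by a positive constant depending only on σ. With (10), this gives $\log(1/(10\varepsilon))\le C^N$ for a larger $C$, which is the required bound. ∎

## References

[Ax, 1971] Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.*, 93(2):252–268.

[Bernstein, 1914] Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 37:1–57.

[Boullé et al., 2020] Boullé, N., Nakatsukasa, Y., and Townsend, A. (2020). Rational neural networks. *Adv. Neural Inf. Process. Syst.*, 33.

[Engler and Prestel, 2005] Engler, A. J. and Prestel, A. (2005). *Valued Fields*. Springer.

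[Leshno et al., 1993] Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867.

[Mhaskar and Micchelli, 1992] Mhaskar, H. N. and Micchelli, C. A. (1992). Approximation by superposition of sigmoidal and radial basis functions. *Adv. in Appl. Math.*, 13(3):350–373.

[Miller, 1994] Miller, C. (1994). Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.*, 122(1):257–259.

[Rosenlicht, 1976] Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.*, 65(2):485–492.

[Rosenlicht and Singer, 1977] Rosenlicht, M. and Singer, M. (1977). On elementary, generalized elementary, and Liouvillian extension fields. In *Contributions to Algebra*, pages 329–342. Academic Press.

[Rossmannek, 2024] Rossmannek, F. (2024). A comment on approximation capacities of neural networks. Note, March 2024.

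[van den Dries, 1998] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

[van den Dries et al., 1997] van den Dries, L., Macintyre, A., and Marker, D. (1997). Logarithmic-exponential power series. *J. London Math. Soc.*, 56(3):417–434.

[van den Dries et al., 2001] van den Dries, L., Macintyre, A., and Marker, D. (2001). Logarithmic-exponential series. *Ann. Pure Appl. Logic*, 111:61–113.

[van den Dries and Miller, 1994] van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56.

[Zhang et al., 2024] Zhang, S., Lu, J., and Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. *J. Mach. Learn. Res.*, 25.
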